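# Undercoverage and Repair of Block-Size Confidence Intervals for Additive Monotone Models on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive monotone model on a lattice, the confidence interval based on the size of the fitted block loses its pivotal limit when a coordinate has $n^{1/3}$ levels. The limit then depends on a resolution parameter $a$, and moves from the Brownian pivot to the normal law as $a$ runs from $0$ to $\infty$. We ask whether the interval at least stays conservative, as these two extremes suggest. It does not: at every confidence level it undercovers for all small $a$. The deficit is of order $a$, and we find its coefficient. The reason is that the lattice dilates the Brownian limit by the factor $1+\kappa a$, where $\kappa=\zeta(3/2)/\{6(2\pi)^{3/2}\}$, while the terms of orders $a^{1/3}$ and $a^{2/3}$ cancel. Adding a multiple of $\widehat N^{-\gamma}$ to the critical value, where $\widehat N$ is the number of levels in the block, can restore validity at all resolutions if and only if $\gamma\le 3/2$. We also find the rate of convergence to Chernoff's distribution, which changes at a second critical resolution, $n^{5/9}$.

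**Keywords:** isotonic regression, additive model, lattice design, coverage error, Chernoff distribution, Riemann zeta function.

## 1 Introduction

Under monotonicity, a regression function can be estimated and confidence intervals formed with no tuning parameter. Additive models carry this advantage over to several covariates. Consider

$$Y_i=\mu^*+f_1^*(x_{i,1})+\cdots+f_d^*(x_{i,d})+\varepsilon_i,\qquad i=1,\dots,n,$$

with nondecreasing components and i.i.d. errors of mean zero and variance $\sigma^2>0$. The design is a full lattice with $n_j=n^{\beta_j}$ levels in coordinate $j$. Each component and its least squares estimator (LSE) $\widehat f_j$ are centered over the design.

The observations sharing one level of coordinate $j$ form a *strip*. Let $\widehat N_j$ be the number of strips in the constant block of $\widehat f_j$ that contains $x_{0,j}$. The block-size interval of Deng, Han and Zhang (2021) is

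$$\mathcal I_n(c)=\Big[\widehat f_j(x_{0,j})\pm c\,\widehat\sigma\,(\widehat N_j\,n/n_j)^{-1/2}\Big].$$

Ren (2026) proved that for $\beta_j>1/3$ the corresponding studentized error converges to a pivot $\mathbb L$. At $\beta_j=1/3$ the limit comes instead from the sequence model

$$y_i=ai+Z_i,\qquad i\in\mathbb Z,\qquad Z_i\ \text{i.i.d. }N(0,1),\tag{1}$$

with $a=f_j^{*\prime}(x_{0,j})/\sigma$. If $\mathbb G_a$ is the isotonic fit to (1) at $i=0$ and $N_a$ is the size of its block, the limit is $\mathbb L_a=\sqrt{N_a}\,\mathbb G_a$. Ren showed that $\mathbb L_a$ tends to $\mathbb L$ as $a\to0$ and to $N(0,1)$ as $a\to\infty$.

Losing the pivot need not make the interval invalid. The two-sided 95% critical value is about $2.11$ for $\mathbb L$ and $1.96$ for the normal law. The interval is therefore exact at one end of the family and conservative at the other. This paper asks whether it is valid in between.

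### 1.1 Related work

Tang, Banerjee and Kosorok (2012) found the same three regimes for current status data on a grid. They showed that the boundary family converges to the Chernoff and normal laws at its two ends, and built adaptive intervals by estimating its parameters. Other approaches to adaptive inference under monotonicity include Cai, Low and Xia (2013) and Mallick, Sarkar and Kuchibhotla (2023). These results do not determine the coverage of $\mathcal I_n$ on a lattice.

The closest quantitative result is the Berry–Esseen bound of Han and Kato (2022) for isotonic regression. For Gaussian errors and a linear signal, it corresponds to a distance $O(a^{1/3})$, up to logarithms, between the rescaled $\mathbb G_a$ and its Chernoff limit. We know of no earlier rate for $\mathbb L_a$.

The order $a^{1/3}$ is the usual error from sampling a Brownian minimum on a grid (Siegmund, 1979; Asmussen, Glynn and Pitman, 1995; Dieker and Lagos, 2017). For constant drift, complete expansions are due to Chang and Peres (1997), Blanchet and Glynn (2006) and Janssen and van Leeuwaarden (2007). The Chang–Peres formula is an input to our proof. We also use the change of measure by which Groeneboom (1989) removed the parabolic drift. Boundary layers of the kind we construct were used formally for barrier options by Howison and Steinberg (2007).

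### 1.2 Our contributions

Put

$$\kappa=-\frac{\zeta(-1/2)}{3\sqrt{2\pi}}=\frac{\zeta(3/2)}{6(2\pi)^{3/2}}\approx0.0276 .$$

Our main result, Theorem 3.1, says that for every $c>0$, as $a\to0$,

$$\mathbb P(|\mathbb L_a|>c)=(1+\kappa a)^3\;\mathbb P\big\{(1+\kappa a)^{3/2}|\mathbb L|>c\big\}+O(a^{4/3}).\tag{2}$$

Both factors increase the tail, so the answer to our question is negative at every level. Theorem 3.3 then identifies the fastest power of the block size that can repair the interval. The repaired interval is valid in all three regimes and stays asymptotically exact when $\beta_j>1/3$.

The same dilation governs the estimator. Theorem 2.1 shows that the distance to the Chernoff limit has exact order $a$, the cube of the earlier bound. On the finite lattice this gives the exact rate $n^{-(3\beta_j-1)/2}$ for $1/3<\beta_j<5/9$ (Theorem 2.2).

The proof has two steps. Sampling on a grid changes the boundary condition of the Brownian problem. The change can then be undone by symmetries of the underlying differential equation, which is why the answer has a closed form.

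Section 2 treats the estimator and Section 3 the intervals. Section 4 gives the sizes of the corrections, and Section 5 lists what remains open. Appendices A and B contain the proofs, and Appendix C the technical lemmas.

### 1.3 Notation

We write $\phi$ for the standard normal density and $W$ for two-sided Brownian motion. Let $X(s)=W(s)+s^2/2$. Let $\mathbb G$ and $\ell^*$ be the slope and length of the face over $0$ of the greatest convex minorant (GCM) of $X$. Then $\mathbb L=\sqrt{\ell^*}\,\mathbb G$, and $4^{-1/3}\mathbb G$ has Chernoff's distribution. Put

$$F(t)=\mathbb P(\mathbb G\le t),\qquad \Pi(c)=\mathbb P(|\mathbb L|>c).$$

The constant $C$ may change from line to line.

## 2 Limiting distributions on a fine lattice

Fix a coordinate $j$. The results for the finite lattice use the following assumptions.

**Assumption 1.** Apart from its centering constant, $f_j^*$ is a fixed nondecreasing function. For some $\alpha>0$ it satisfies $|f_j^*(x)-f_j^*(x_{0,j})-\alpha(x-x_{0,j})|\le C(x-x_{0,j})^2$ on $[0,1]$.

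**Assumption 2.** The design is $\prod_l\{k/n_l:1\le k\le n_l\}$, with $n_l=n^{\beta_l}$ and fixed $\beta_l\in(0,1)$. It contains the fixed point $x_0\in(0,1)^d$.

**Assumption 3.** The errors have a finite moment generating function near zero.

The rise of the signal from one strip to the next, in standard errors of a strip mean, is

$$a_n=\frac{\alpha}{\sigma}\,n^{(1-3\beta_j)/2}.$$

Thus small values of $a$ in (1) describe both a small slope at $\beta_j=1/3$ and a large sample at $\beta_j>1/3$.

**Theorem 2.1.** *As $a\to0$, uniformly in $t\in\mathbb R$,*

$$\mathbb P(a^{-1/3}\mathbb G_a\le t)=F(t)-\kappa a\,tF'(t)-\frac{a^{4/3}}{24}F''(t)+O(a^{5/3}).\tag{3}$$

*If $U$ is an independent uniform variable on $[-\frac12,\frac12]$, the total variation distance between $\mathbb G_a+aU$ and $(1+\kappa a)a^{1/3}\mathbb G$ is $O(a^{5/3})$.*

The term of order $a$ spreads the distribution. The next term is Sheppard's correction for grouping and reduces the spread.

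**Theorem 2.2.** *Suppose Assumptions 1–3 hold and $\beta_j>1/3$. Let*

$$D_n=\Big(\frac{n}{\alpha\sigma^2}\Big)^{1/3}\{\widehat f_j(x_{0,j})-f_j^*(x_{0,j})\},\qquad d_n=\sup_t|\mathbb P(D_n\le t)-F(t)|.$$

*Then $\mathbb P(D_n\le t)$ has the expansion (3) with $a=a_n$ and an additional remainder $O(n^{-1/3}\log^4n)$. Moreover:*

1. *If $\beta_j<5/9$, then $d_n\sim\kappa a_n\sup_t|tF'(t)|$.*
2. *If $\beta_j\ge5/9$, then $d_n=O(n^{-1/3}\log^4n)$.*
3. *If $\beta_j>5/9$, the errors are Gaussian and $f_j^*$ is affine, then $\liminf n^{1/3}d_n>0$.*

For a balanced lattice in two dimensions, the exact rate is therefore $n^{-1/4}$.

## 3 Statistical inference

### 3.1 Undercoverage

**Theorem 3.1.** *The function $\Pi$ is smooth on $(0,\infty)$. As $a\to0$, locally uniformly in $c>0$,*

$$\mathbb P(|\mathbb L_a|>c)=\Pi(c)+\kappa a\Big\{3\Pi(c)+\frac32c\,|\Pi'(c)|\Big\}+O(a^{4/3}).$$

For $\delta\in(0,1)$, choose $c_\delta$ with $\Pi(c_\delta)=\delta$, and put

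$$\kappa_\delta=\kappa\Big\{3\delta+\frac32c_\delta|\Pi'(c_\delta)|\Big\}>0 .$$

**Corollary 3.2.** *Suppose Assumptions 1 and 2 hold.*

1. *Let $\beta_j=1/3$ and let $\widehat\sigma$ be consistent. There is $a_\delta>0$ such that the limiting coverage of $\mathcal I_n(c_\delta)$ is strictly below $1-\delta$ whenever $\alpha/\sigma<a_\delta$.*
2. *Let $1/3<\beta_j<5/9$, with Gaussian errors and $\widehat\sigma=\sigma$. Then the coverage of $\mathcal I_n(c_\delta)$ is $1-\delta-\kappa_\delta a_n+o(a_n)$.*

### 3.2 The sharp repair

A correction can be made without knowing $a$, because a coarse lattice reveals itself through a block with few strips.

**Theorem 3.3.** *Let $\delta\in(0,1)$ and $\gamma>0$. There is a constant $\omega\ge0$ such that*

$$\sup_{a>0}\ \mathbb P\big(|\mathbb L_a|>c_\delta+\omega N_a^{-\gamma}\big)\le\delta\tag{4}$$

*if and only if $\gamma\le3/2$.*

**Corollary 3.4.** *Let $\omega$ satisfy (4) with $\gamma=3/2$. Suppose Assumptions 1 and 2 hold and $\widehat\sigma$ is consistent. For every $\beta_j\in(0,1)$, the interval $\mathcal I_n(c_\delta+\omega\widehat N_j^{-3/2})$ has limiting coverage at least $1-\delta$, with equality if $\beta_j>1/3$. Its length is $O_p(n^{-1/3}\wedge n^{-(1-\beta_j)/2})$.*

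This length is the convergence rate of the LSE, and $\omega$ depends only on $\delta$.

## 4 Numerical examples

The table evaluates the coefficients in (3) for three balanced designs used by Ren (2026), where $\alpha=\sigma=1$. The entries come from the formulas, not from simulation.

| Lattice | $a_n$ | $a_n^{1/3}$ | $\kappa a_n$ | $a_n^{4/3}/24$ |
|---|---|---|---|---|
| $25\times25$ | 0.200 | 0.585 | 0.0055 | 0.0049 |
| $50\times50$ | 0.141 | 0.521 | 0.0039 | 0.0031 |
| $100\times100$ | 0.100 | 0.464 | 0.0028 | 0.0019 |

The dilation is less than one hundredth of $a_n^{1/3}$. The leading effect of the lattice thus has the unfavorable sign but is small. At these sample sizes it can be outweighed by Sheppard's correction, or by the terms of order $n^{-1/3}$.

## 5 Discussion

On a fine lattice the Brownian approximation is much more accurate than first-order discretization theory suggests. Its leading error nevertheless reduces coverage at every level.

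We have not computed the largest undercoverage over $a$, the threshold $a_\delta$, or the smallest $\omega$ in (4). Formula (18) below gives the exact joint law from which they could be evaluated. The second part of Corollary 3.2 is proved only for Gaussian errors.

## Appendix A. Proofs of Theorems 2.1 and 2.2

Let $a$ be small, and put

$$\eta=a^{1/3},\qquad h=\eta^2,\qquad\theta=1+\kappa a,\qquad\rho=-\zeta(1/2)/\sqrt{2\pi}.$$

Sample $X$ on the grid $h(\mathbb Z+\frac12)$. Its increment over the cell centered at $ih$ is $\eta(ai+Z_i)$. The face over $0$ of the sampled GCM therefore has slope $G_h=\mathbb G_a/\eta$ and length $hN_a$. This pair converges weakly to $(\mathbb G,\ell^*)$ as $a\to0$ (Ren, 2026, Appendix B.2).

We use two classical expansions; see Theorem 1 and equation (2.5) of Janssen and van Leeuwaarden (2007). The first is due to Chang and Peres (1997). For a standard Gaussian walk $S$ and $0<k<2\sqrt\pi$,

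$$\mathbb P(S_i+ki>0\ \ \forall i\ge1)=\sqrt2\,k\,e^{-\Delta(k)},\tag{5}$$

$$\Delta(k)=-\frac{k}{\sqrt{2\pi}}\sum_{r\ge0}\frac{\zeta(\frac12-r)}{r!\,(2r+1)}\Big(-\frac{k^2}2\Big)^r=\rho k-\frac\kappa2k^3+O(k^5).$$

In the same range, with $\lambda=k^2/2$,

$$\sum_{N\ge1}\frac{e^{-\lambda N}}{\sqrt{2\pi}N^{3/2}}=z(\lambda)-k,\qquad z(\lambda)=\sum_{r\ge0}\frac{\zeta(\frac32-r)}{\sqrt{2\pi}\,r!}(-\lambda)^r.\tag{6}$$

The coefficient of $\lambda^2$ in $z$ is $-3\kappa/2$.

Three conventions apply throughout.

- $\mathcal W$ is the space of smooth functions $w$ on $\mathbb R$ with $\sup_ue^{Ku}|w^{(i)}(u)|<\infty$ for all $i\ge0$ and $K>0$, equipped with these seminorms.
- Unless a wider range is stated, a bound $O(\eta^me^{-Ku})$ is asserted for every fixed $K\ge1$, uniformly in $u\in\mathbb R$. We write $O_*(\eta^m)$ if it also holds for every derivative in $u$.
- A formal power series in $(\lambda,a)$ acts on functions of $u$ through $\lambda=-h\,\partial_u$, after discarding the monomials $\lambda^ia^l$ with $2i+3l>7$. On $O_*(1)$ functions, composition then agrees with multiplication of series up to $O_*(\eta^8)$.

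### A.1 Change of measure

Define

$$q_h(u)=\mathbb P\{W(ih)+uih+(ih)^2/2>0\ \ \forall i\ge1\},\qquad g_h(u)=\sqrt2\,\eta^{-1}e^{-u^3/6}q_h(u),$$

$$T(y,y')=\phi(y-y')\exp\{-a(y+y')/2+a^2/24\},\qquad H_\infty(u,x)=e^{ux-u^3/6}.$$

In units of $\eta$, a step of the walk in $q_h$ that starts with drift $u$ has density

$$\phi(y'-y-\eta u-a/2)=T(y,y')\,\frac{H_\infty(u+h,\eta y')}{H_\infty(u,\eta y)},\tag{7}$$

as one checks by expanding the square. For $y\ge0$ let

$$T_\pm\psi(y)=\int_{\pm y'>0}T(y,y')\psi(y')\,dy',\qquad E_N=\big(T_+^{N-1}T(\cdot,0)\big)(0).$$

Lemma C.3 bounds $E_N$. Iterating (7) gives

$$e^{-u^3/6}q_h(u)=\lim_{N\to\infty}\big(T_+^NH_\infty(u+Nh,\eta\,\cdot)\big)(0).\tag{8}$$

The area under a standard Brownian bridge has variance $1/12$. Hence, for Brownian motion started at $\eta y$,

$$\mathbb E_{\eta y}\Big[e^{-\int_0^hW}\psi(W(h)/\eta)\Big]=(T_++T_-)\psi(y).\tag{9}$$

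The associated differential equation is

$$H_u+\tfrac12H_{xx}-xH=0,\qquad u\in\mathbb R,\ x\ge0.\tag{10}$$

We call $p=H(\cdot,0)$ and $v=H_x(\cdot,0)$ the *boundary data* of $H$. A smooth solution has *type* $\chi\in\{0,1\}$ if, for every $u_0$, there is $C$ with

$$|H-\chi H_\infty|\le C(1+x)^Ce^{-u}\qquad(u\ge u_0,\ x\ge0).$$

Lemma C.1 supplies the two solutions that we need:

- a solution $H^*$ of type 1 with boundary data $(0,g)$, where $g\in\mathcal W$;
- for each $w=O_*(1)$, a solution $H_w$ of type 0 with $H_w(\cdot,0)=w$.

We write $\mathcal Nw=\partial_xH_w(0,0)$.

### A.2 The boundary identity

Put

$$\mathcal Ew(u)=\sum_{N\ge1}E_N\,w(u+Nh)-z(\lambda)w(u),\qquad A=\begin{pmatrix}0&1\\2\lambda&0\end{pmatrix}.$$

**Proposition A.1.** *There is a $2\times2$ matrix $M(\lambda,a)$ of formal power series, with*

$$M(\lambda,0)=\exp\big\{-\big(\rho-\kappa\lambda+O(\lambda^2)\big)A\big\},\tag{11}$$

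*that has the following property. Let $H$ be a solution of type $\chi$, possibly depending on $\eta$, with boundary data $p,v=O_*(1)$. Then $(m_1,m_2)^\top=M\,(p,\eta v)^\top$ satisfies*

$$m_2=\chi\,\eta\,g_h+\mathcal Em_1+O(\eta^6e^{-Ku}).\tag{12}$$

*Proof.* **Step 1: construction of $M$.** Let $\psi_1,\psi_2$ solve $\frac12\psi''=(\lambda+ay)\psi$ with $(\psi(0),\psi'(0))$ equal to $(1,0)$ and $(0,1)$. As series in $(\lambda,a)$, their coefficients are polynomials in $y$.

Let $\mathcal S$ be the space of bounded measurable functions on $[0,\infty)$ that decay faster than every power. For $i=1,2$, we seek a series $b_i$ with coefficients in $\mathcal S$ and a scalar series $\mu_i$ such that

$$e^\lambda b_i-T_+b_i+T_-\psi_i=\mu_i\,T(\cdot,0)\quad\text{on }[0,\infty).\tag{13}$$

Write $T_+^0$ for $T_+$ at $a=0$. The coefficient of each monomial in (13) has the form $b-T_+^0b=f+\mu\phi$, where $f\in\mathcal S$ is determined by $\psi_i$ and the earlier coefficients. Lemma C.2 solves these equations successively. Set

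$$r_i=\psi_i(0)+b_i(0),\qquad M_{1i}=\sqrt2\,\mu_i,\qquad M_{2i}=\sqrt2\,\{r_i-z(\lambda)\mu_i\}.$$

**Step 2: proof of (12).** Extend $H$ to $x<0$ by its Taylor polynomial of degree 7 in $x$. By (10), the Taylor coefficients are fixed linear combinations of derivatives of $p$ and $v$. At $x=\eta y$ the polynomial agrees with $\psi_1p+\psi_2\eta v$ through order $\eta^7$.

For $x<0$, the left side of (10) is $O\{(|x|^6+|x|^8)e^{-Ku}\}$. Itô's formula over a time $h$, together with (9), therefore gives

$$H(u-h,\eta y)=(T_++T_-)H(u,\eta\,\cdot)(y)+O(\eta^8e^{-Ku}),$$

uniformly in $y\ge0$. Taking expectations is justified because $H$ grows at most exponentially in $x$.

Let $V(u,y)=H(u,\eta y)+b_1(y)p(u)+b_2(y)\eta v(u)$. By Taylor's formula, the shift from $u$ to $u-h$ acts on the last two terms as $e^\lambda$. Expanding $T$ in $a$ and using (13), we obtain

$$V(u-h,\cdot)=T_+V(u,\cdot)+2^{-1/2}m_1(u)\,T(\cdot,0)+O(\eta^8e^{-Ku}).$$

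The remainder is uniform in $y\ge0$. For $T_+$ this holds because the coefficients of $b_i$ lie in $\mathcal S$. For $T_-$ it holds because $|y|+|y'|=|y-y'|$ when $y'<0\le y$.

Now iterate. The sup norm of $T_+$ is at most $e^{h^3/24}$, so the remainders sum to $O(h^{-1}\eta^8e^{-Ku})$. For fixed $u$ and $\eta$, the contribution of $V-\chi H_\infty$ after $N$ steps is $O\{(1+Nh)^Ce^{Nh^3/24-Nh}\}$, which tends to zero. By (8),

$$V(u,0)=\chi e^{-u^3/6}q_h(u)+2^{-1/2}\sum_{N\ge1}E_Nm_1(u+Nh)+O(\eta^6e^{-Ku}).$$

Since $V(u,0)=r_1p+r_2\eta v$, this is (12).

**Step 3: proof of (11).** Set $a=0$ and $\lambda=k^2/2$ with $k>0$ small, so that $\psi_1\pm k\psi_2=e^{\pm ky}$. Write $\mu(k)=\mu_1+k\mu_2$ and $r(k)=r_1+kr_2$, and truncate all series at an arbitrary order $J$ in $k$. By (13), the functions $V_\pm=e^{\pm ky}+b_1\pm kb_2$ satisfy

$$e^\lambda V_\pm=T_+^0V_\pm+\mu(\pm k)\phi+O(k^{J+1})$$

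uniformly on $[0,\infty)$.

Iterate as before. The remainders sum to $O(k^{J-1})$. The limit of $e^{-\lambda N}\big((T_+^0)^Ne^{\pm ky}\big)(0)$ is the probability that a walk with drift $\pm k$ stays positive. It equals (5) for the plus sign and zero for the minus sign. At $a=0$, Lemma C.3 gives $E_N=(2\pi)^{-1/2}N^{-3/2}$. By (6), we obtain the identities of formal series

$$r(k)=(z-k)\mu(k)+\sqrt2\,ke^{-\Delta(k)},\qquad r(-k)=(z-k)\mu(-k).$$

Replacing $k$ by $-k$ in the second gives $r(k)=(z+k)\mu(k)$. The first then gives $\sqrt2\,\mu(k)=e^{-\Delta(k)}$. Thus

$$M(\lambda,0)\,(1,k)^\top=e^{-\Delta(k)}(1,k)^\top .$$

This determines $M(\lambda,0)$, whose entries are even in $k$. Since $A(1,k)^\top=k(1,k)^\top$ and $\Delta$ is odd, $M(\lambda,0)=\exp\{-k^{-1}\Delta(k)A\}$. ∎

We record one consequence. Lemma C.3 shows that $\mathcal Ew=O(e^{-Ku})$ whenever $w=O_*(1)$. Apply (12) to $H_w$, for which $m_1=w+O_*(\eta)$ and $m_2=O_*(\eta)$. This improves the bound to

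$$\mathcal Ew=O(\eta e^{-Ku})\qquad\text{whenever }w=O_*(1).\tag{14}$$

### A.3 Removing the boundary correction

**Proposition A.2.** *There are numbers $\xi=\rho\eta+O(\eta^4)$ and $\nu_a,\nu_a'=1+O(a)$ such that*

$$g_h(u)=\nu_a\,e^{-\xi u}g(u/\theta)+O(\eta^5e^{-Ku}),\tag{15}$$

*and, for $w\in\mathcal W$ with $w(0)=w'(0)=0$,*

$$\frac1\eta\sum_{N\ge1}E_N\,e^{-\xi Nh}\,w(Nh/\theta)=\nu_a'\,\mathcal Nw-\frac32\kappa a\,w''(0)+O(\eta^5).\tag{16}$$

*The last remainder is uniform over bounded subsets of $\mathcal W$.*

*Proof.* Equation (10) is preserved by $\partial_u$, by $\partial_x-u$, and by the map $H\mapsto e^{-\xi u}H(u,x+\xi)$. The second operation annihilates $H_\infty$ and the third fixes it.

Let $H$ be $H^*$ or $H_w$, with boundary data $p,v\in\mathcal W$. For a constant $\rho'$ to be chosen, put $y_0=\rho+\rho'a$ and $\xi=\eta y_0$. Define

$$\overline H=H+\kappa a\,\partial_u(H_x-uH),\qquad\widetilde H(u,x)=e^{-\xi u}\,\overline H(u,x+\xi).$$

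By Lemma C.1, Proposition A.1 applies to $\widetilde H$, which has the same type as $H$. We compute its boundary data.

Since $H_{xx}(\cdot,0)=-2p'$, the boundary data of $\overline H$ are

$$\bar p=p-\kappa a(up)'+\kappa av',\qquad\bar v=v-\kappa a(uv)'-2\kappa ap''.$$

For $w\in\mathcal W$ let $R_0w(u)=\theta^{-1}w(u/\theta)$, so that $R_0w=w-\kappa a(uw)'+O_*(a^2)$. Then

$$(\bar p,\eta\bar v)^\top=(I-\kappa\lambda A)\,(R_0p,\eta R_0v)^\top+O_*(\eta^6).$$

Moving from $x=0$ to $x=\xi$ multiplies this vector by the Wronskian matrix $\Psi(y_0)$ of $(\psi_1,\psi_2)$, up to $O_*(\eta^8)$. At $a=0$ we have $\Psi(y)=e^{yA}$.

These remainder bounds hold for all $K>0$, so they survive multiplication by $e^{-\xi u}$. Put $R=e^{-\xi u}R_0$ and use the operator identity $e^{-\xi u}\lambda=(\lambda-ay_0)e^{-\xi u}$. For $\widetilde H$ we find

$$(m_1,m_2)^\top=B(\lambda,a)\,(Rp,\eta Rv)^\top+O_*(\eta^6),$$

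where

$$B(\lambda,a)=M(\lambda,a)\,\big[\Psi(y_0)(I-\kappa\lambda A)\big]_{\lambda\mapsto\lambda-ay_0}.$$

By (11) and $A^2=2\lambda I$, there is a constant matrix $B_1$ with

$$B(\lambda,a)=I+aB_1+O(\lambda^2)A+O(\lambda^3,\,a\lambda,\,a^2).$$

Here the factor multiplying $A$ is scalar. The only effect of $\rho'$ on $B_1$ is to add $\rho'$ to its upper right entry. Choose $\rho'$ to make that entry zero. For universal constants $c_1,\dots,c_4$ we then have

$$m_1=(1+c_1a)Rp+O_*(\eta^5),\qquad m_2=(1+c_2a)\eta Rv+a(c_3+c_4\lambda)Rp+O_*(\eta^6).$$

Insert these in (12), and apply (14) to the remainder in $m_1$:

$$(1+c_2a)\eta Rv+a(c_3+c_4\lambda)Rp=\chi\eta g_h+(1+c_1a)\,\mathcal ERp+O(\eta^6e^{-Ku}).$$

For $H^*$ we have $(p,v,\chi)=(0,g,1)$, which gives (15).

For $H_w$, take $u=0$. Then $Rw$ and its first derivative vanish, $Rv(0)=\theta^{-1}\mathcal Nw$, and

$$z(\lambda)Rw(0)=-\tfrac32\kappa h^2\theta^{-3}w''(0)+O(\eta^6).$$

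Multiplying by $\theta/\{\eta(1+c_1a)\}$ gives (16). ∎

### A.4 Proof of Theorem 2.1

Let $f_h(u)=q_h(u)q_h(-u)/h=\frac12g_h(u)g_h(-u)$. The increments on the two sides of a grid point $s_0$ are independent. Hence $s_0$ minimizes $X(s)-ts$ over the grid with probability $hf_h(t-s_0)$. Almost surely, $G_h\le t$ exactly when the minimizer is positive, so

$$\mathbb P(G_h\le t)=h\sum_{i\ge0}f_h\big(t-(i+\tfrac12)h\big).\tag{17}$$

Taking a difference of step $h$ shows that $f_h$ is the density of $G_h+hU$.

Put $f(u)=\frac12g(u)g(-u)$. Apply (15) with $K=2$ to the factor with positive argument and $K=1$ to the other. The exponentials $e^{\mp\xi u}$ cancel, and

$$f_h(u)=\nu_a^2f(u/\theta)+O(\eta^5e^{-|u|}).$$

Letting $a\to0$ shows that $f=F'$, which recovers the factorization of Groeneboom (1989). Integration then gives $\nu_a^2\theta=1+O(\eta^5)$. Therefore

$$f_h(u)=\theta^{-1}F'(u/\theta)+O(\eta^5e^{-|u|}),$$

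which proves the total variation bound.

All derivatives of $f$ decay exponentially. The midpoint Euler–Maclaurin formula in (17) thus yields

$$\mathbb P(G_h\le t)=F(t/\theta)-\frac{h^2}{24\theta^2}F''(t/\theta)+O(\eta^5).$$

Expanding in $\theta-1$ gives (3). ∎

### A.5 Proof of Theorem 2.2

Take $a=a_n$, $L=\log n$ and $\sigma_n=\sigma\sqrt{n_j/n}$. Number the strips so that $i=0$ corresponds to $x_{0,j}$, and let $\overline Y_i$ be their means. Let $X_n$ be the process on the grid with increments

$$\eta\,\{\overline Y_i-\mu^*-f_j^*(x_{0,j})\}/\sigma_n .$$

Its domain $[s_-,s_+]$ satisfies $|s_\pm|\asymp n^{1/3}$. Each error enters $X_n$ with a coefficient of order $n^{-1/3}$.

On a lattice, $\widehat f_j$ is the isotonic fit to the strip means minus the grand mean (Guntuboyina and Sen, 2018, Lemma 3.1). Hence $D_n=D_n^\circ-e_n$. Here $D_n^\circ$ is the GCM slope of $X_n$ at $0$, and $e_n$ is the chord slope of the noise part of $X_n$ over $[s_-,s_+]$.

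**Localization.** By Komlós, Major and Tusnády (1976), the $n$ partial sums of the errors can be coupled with a Brownian motion to within $CL$, outside an event of probability $n^{-2}$. List the errors strip by strip. On an event $\Omega$ of probability $1-O(n^{-2})$:

- the noise part of $X_n$ is within $Cn^{-1/3}L$ of $W$, up to an additive constant;
- $|W(s)|\le\sqrt L\,(1+|s|)$ for all $s$.

The deterministic part of $X_n$ is convex and equals $s^2/2+O(n^{-1/3}L^3)$ for $|s|\le5L$.

With minima taken over grid points, let

$$\Gamma(t)=\min_{s>0}\{X(s)-ts\}-\min_{s<0}\{X(s)-ts\},$$

and define $\Gamma_n$ likewise from $X_n$. The switching relation gives $\{G_h\le t\}=\{\Gamma(t)\le0\}$ and $\{D_n^\circ\le t\}=\{\Gamma_n(t)\le0\}$.

For large $n$, both deterministic parts exceed $1.9L|s|$ when $|s|\ge4L$. On $\Omega$, all four minima are therefore attained in $[-4L,4L]$ whenever $|t|\le L$. Taking $t=\pm L$ shows that both slopes lie in $[-L,L]$, so both faces lie in $[-4L,4L]$.

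Let $\Gamma^\circ$ be $\Gamma$ with its minima restricted to this window. It is $8L$-Lipschitz in $t$. On $\Omega$, for $|t|\le L$,

$$\Gamma(t)=\Gamma^\circ(t)=\Gamma_n(t)+O(n^{-1/3}L^3).$$

**Anti-concentration.** We claim that $\Gamma(t)$ has a density bounded by $CL$ for $|t|\le L$. It is the sum of $\eta Z_0$ and an independent variable, and $\phi(y)\le\int_{-1}^1\phi(y+s)\,ds$. Its density at $x$ is therefore at most $\eta^{-1}\mathbb P(|\Gamma(t)-x|\le\eta)$.

Given the increments to the left of $-h/2$, this event confines the right minimum, measured from that point, to an interval of length $2\eta$. Stop at the first positive grid point where the path is at or below the top of that interval. The path cannot later fall by more than $2\eta$.

Apart from probability $O(n^{-2})$, the stopping time is at most $4L$. The drift during the next unit of time is then at most $6L$. Lemma C.4 bounds the probability by $CL\eta+O(n^{-2})$. Since $\eta\ge n^{-1/3}/C$, the claim follows.

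**Centering.** Let

$$e=\frac{W(s_+)-W(4L)+W(-4L)-W(s_-)}{s_+-s_-}.$$

This variable is centered Gaussian with variance $O(n^{-1/3})$, and it is independent of $\Gamma^\circ$. On $\Omega$ we have $|e_n-e|\le Cn^{-1/3}L^{3/2}$. Conditioning on $e$ and using the density bound gives, for $|t|\le L-1$,

$$\mathbb P(D_n\le t)=\mathbb P\{\Gamma_n(t+e_n)\le0\}=\mathbb E\,F_h(t+e)+O(n^{-1/3}L^4),$$

where $F_h$ is the distribution function of $G_h$.

The main terms of (3) have a bounded second derivative in $t$, so averaging over $e$ changes them by $O(n^{-1/3})$. Monotonicity and the decay of $F'$ and $F''$ extend the estimate to all $t$. This proves the expansion. Parts 1 and 2 follow because $(3\beta_j-1)/2<1/3$ exactly when $\beta_j<5/9$.

**Lower bound.** In part 3 we may take $X_n=X$ on its domain, so that $D_n^\circ=G_h$ on $\Omega$. The variable $D_n$ depends only on contrasts and is therefore independent of the Gaussian variable $e_n$, whose variance is of exact order $n^{-1/3}$. Convolution does not increase Kolmogorov distance. Hence

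$$d_n\ge\sup_t\big|\mathbb P(D_n^\circ\le t)-\mathbb EF(t-e_n)\big|\ge\big(\tfrac12+o(1)\big)\operatorname{Var}(e_n)\sup|F''|-Ca_n .$$

Since $a_n=o(n^{-1/3})$, the result follows. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Fix $N\ge1$, and put $\ell=Nh$. A face of length $\ell$ over $0$ has the form $[-r,\ell-r]$ with $r\in\{h/2,3h/2,\dots,\ell-h/2\}$. This interval is a face with slope $t$ precisely when $X(s)-ts$ attains its grid minimum at both endpoints.

Put $u_1=-r-t$ and $u_2=\ell-r-t$. The path splits into three independent pieces. The outer two contribute $q_h(-u_1)$ and $q_h(u_2)$. By (7), the middle one contributes the density $e^{(u_1^3-u_2^3)/6}E_N$, and passing to the slope introduces the Jacobian $\ell/\eta$. Summing over $r$ gives

$$\mathbb P(N_a=N,\ G_h\in dt)=\frac{E_N}{\eta}\cdot\frac\ell2\cdot h\sum_rg_h(t+r)\,g_h(\ell-r-t)\,dt.\tag{18}$$

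Use (15) with $K=2$ and $K=4$. The function $g_h$, its approximation, and the remainder divided by $\eta^5$ are all $O(e^{-3u-|u|})$. A product of two such bounds in (18) is $O(e^{-2\ell-|t|})$. Also $E_N/\eta\le h\ell^{-3/2}e^{\ell/24}$ by Lemma C.3. We may therefore replace the product in (18) by

$$\nu_a^2\,e^{-\xi\ell}\,g\Big(\frac{t+r}\theta\Big)\,g\Big(\frac{\ell-r-t}\theta\Big),$$

at a total cost of $O\big(\eta^5h\sum_N\ell^{1/2}e^{-\ell}\big)=O(\eta^5)$.

**Total mass.** Let $w_0(\ell)=\frac12\ell^2(g*g)(\ell)$ for $\ell\in\mathbb R$. This function belongs to $\mathcal W$. It satisfies $w_0(0)=w_0'(0)=0$ and $w_0''(0)=(g*g)(0)=2\int F'=2$. Integrating (18) over $t$, summing over $N$ and applying (16), we get

$$1=\nu_a^2\theta^3\,\big(\nu_a'\,\mathcal Nw_0-3\kappa a\big)+O(\eta^5).$$

Letting $a\to0$ shows that $\mathcal Nw_0=1$. Consequently

$$\nu_a^2\theta^3\nu_a'=1+3\kappa a+O(\eta^5).\tag{19}$$

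**Tail.** For $c>0$ define

$$w_c(\ell)=\frac\ell2\int_0^\ell\int_{|t|>c/\sqrt\ell}g(t+r)\,g(\ell-r-t)\,dt\,dr\qquad(\ell>0),$$

and set $w_c(\ell)=0$ for $\ell\le0$. Every derivative of the integrand is $O(e^{-K\ell-|t|})$. Thus every derivative of $w_c(\ell)$ in $(\ell,c)$ is $O\{(1+\ell^{-C})e^{-K\ell-c/\sqrt\ell}\}$, locally uniformly in $c>0$. It follows that $c\mapsto w_c$ is a smooth map into $\mathcal W$, and that $w_c$ vanishes to infinite order at $\ell=0$.

The event $\{|\mathbb L_a|>c\}$ corresponds to $|t|>c/\sqrt\ell$ in (18). After integrating over $t$, replace the midpoint sum in $r$ by an integral. The error for one $N$ is $O(\ell h^2e^{-2\ell})$ before multiplication by $\ell E_N/(2\eta)$, so the total error is $O(h^2)$. Rescaling $t$ and $r$ by $\theta$ gives

$$\mathbb P(|\mathbb L_a|>c)=\frac{\nu_a^2\theta^3}{\eta}\sum_{N\ge1}E_N\,e^{-\xi Nh}\,w_{c\theta^{-3/2}}(Nh/\theta)+O(h^2).$$

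By (16) and (19), this equals

$$(1+3\kappa a)\,\mathcal Nw_{c\theta^{-3/2}}+O(a^{4/3}).$$

The map $c\mapsto\mathcal Nw_c$ is smooth by Lemma C.1. Since $\mathbb L_a$ converges weakly to $\mathbb L$, this map agrees with $\Pi$ at all continuity points of $\Pi$, and hence everywhere on $(0,\infty)$. This proves (2), and a Taylor expansion proves the theorem. ∎

### B.2 Proof of Corollary 3.2

Part 1 follows from Theorem 3.1 and the convergence of the studentized error to $\mathbb L_{\alpha/\sigma}$ (Ren, 2026, Proposition 3.4). This limit has a continuous law by (18).

For part 2, use the localization in Section A.5. Outside an event of probability $O(n^{-2})$, the studentized error and $\mathbb L_{a_n}$ are the same function of the vectors

$$\Big(\frac{\overline Y_i-\overline Y-f_j^*(x_{0,j})}{\sigma_n}\Big)_{|ih|\le4L}\qquad\text{and}\qquad(a_ni+Z_i)_{|ih|\le4L},$$

where $\overline Y$ is the grand mean. Both vectors are Gaussian, of dimension $O(L/h)$.

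Their means differ by $O(\eta n^{-1/3}L^2)$ in each coordinate, hence by $O(n^{-1/3}L^{5/2})$ in Euclidean norm. Their covariance matrices are $I-n_j^{-1}\mathbf 1\mathbf 1^\top$ and $I$, which differ in one eigenvalue by $O(n^{-1/3}L)$. The total variation distance is therefore $O(n^{-1/3}L^{5/2})=o(a_n)$. Now apply Theorem 3.1. ∎

### B.3 Proof of Theorem 3.3

Write $c=c_\delta$. Let $\pi_a(N,x)$ be the joint density of $(N_a,\mathbb L_a)$, obtained from (18) by putting $t=x/\sqrt\ell$. The bounds following (18) give, for small $a$,

$$\pi_a(N,x)\le Ch\,e^{-\ell-|x|/\sqrt\ell}.$$

**Necessity.** Let $\gamma>3/2$. For any fixed $\omega$,

$$\mathbb P(c<|\mathbb L_a|\le c+\omega N_a^{-\gamma})\le C\omega h^\gamma\cdot h\sum_N\ell^{-\gamma}e^{-\ell-c/\sqrt\ell}=O(h^\gamma)=o(a).$$

By Theorem 3.1, the probability in (4) is $\delta+\kappa_\delta a+o(a)$. This exceeds $\delta$ for small $a$.

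**Sufficiency for small $a$.** It is enough to take $\gamma=3/2$. Chernoff's density is positive everywhere (Groeneboom, 1989), and $g=\lim g_h\ge0$, so $g>0$. By (15) and Lemma C.3, $\pi_a(N,x)/h$ is bounded away from zero when $\ell\in[\frac12,1]$, $x\in[c,c+1]$ and $a$ is small. For these $\ell$ we have $N^{-3/2}\ge a$.

Hence there are $a_0,c_0,C_0>0$, not depending on $\omega$, such that for $a\le a_0$,

$$\mathbb P(|\mathbb L_a|>c+\omega N_a^{-3/2})\le\delta+C_0a-c_0\min(\omega a,1).$$

Decrease $a_0$ so that $C_0a_0\le c_0$. The right side is then at most $\delta$ whenever $\omega\ge C_0/c_0$.

**Sufficiency for $a\ge a_0$.** Use the same noise in (1) for all $a$. Adding a convex function preserves every vertex of a GCM, so $N_a\le N_{a_0}$. The min–max formula gives $|\mathbb G_a|\le\Xi$, where $\Xi<\infty$ is the supremum of the absolute averages of $Z_i$ over integer intervals with one endpoint at $0$.

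The event in (4) is therefore contained in $\{N_{a_0}^2\,\Xi>\omega\}$. Its probability is at most $\delta$ for large $\omega$. ∎

### B.4 Proof of Corollary 3.4

We use the limits in Ren (2026, Appendices A and B).

- If $\beta_j>1/3$, then $\widehat N_jn^{1/3}/n_j$ has a positive weak limit. The correction vanishes, and the studentized error tends to $\mathbb L$.
- If $\beta_j=1/3$, the studentized error and $\widehat N_j$ converge jointly to $(\mathbb L_a,N_a)$, and (4) applies.
- If $\beta_j<1/3$, then $\widehat N_j=1$ with probability tending to one, and the studentized error tends to $N(0,1)$. Letting $a\to\infty$ in (4) gives $\mathbb P(|Z_0|>c_\delta+\omega)\le\delta$.

The same limits for $\widehat N_j$ give the stated length. ∎

## Appendix C. Technical lemmas

For Brownian motion started at $x\ge0$, let $\tau$ be the hitting time of zero. Define

$$H_w(u,x)=\mathbb E_x\Big[e^{-\int_0^\tau W}\,w(u+\tau)\Big],\qquad H^*=H_\infty-H_{w^*},\qquad w^*(u)=e^{-u^3/6}.$$

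**Lemma C.1.**

1. *Fix $K>0$, and suppose all derivatives of $w$ are $O(e^{-Ku})$ on $\mathbb R$, or on a half-line $[u_0,\infty)$. On the same range, $H_w$ is a smooth solution of (10) with $H_w(\cdot,0)=w$. Each of its partial derivatives is $O\{(1+x)^Ce^{-Ku}\}$, with a constant controlled by finitely many of the bounds on $w$. In particular, $\mathcal N$ is continuous on $\mathcal W$.*
2. *The solution $H^*$ has type 1 and vanishes at $x=0$. Its partial derivatives are $O(e^{-Ku})$ on $\mathbb R\times[0,1]$ for every $K>0$.*

*Proof.* The functions $\partial_u^iH_w=H_{w^{(i)}}$ are continuous on $x\ge0$ and are $O(e^{-Ku})$. They solve (10) for $x>0$ by the Feynman–Kac formula. The identity $H_{xx}=2(xH-H_u)$ bounds their second derivatives in $x$ and extends these continuously to $x=0$. Interpolation on $[x,x+1]$ bounds the first derivatives, and differentiating the identity bounds the others. This proves part 1.

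Part 1 gives all of part 2 except the bounds as $u\to-\infty$. The function $J=\partial_u^iH^*$ solves (10) and vanishes at $x=0$. For $u\le0$ it grows polynomially in $x$, locally uniformly in $u$. Itô's formula gives

$$J(u,x)=\mathbb E_x\Big[e^{-\int_0^{|u|}W}J\big(0,W(|u|)\big);\ \tau>|u|\Big]=O\{(1+x+|u|)^C\}.$$

The derivatives in $x$ are bounded as before. ∎

**Lemma C.2.** *For each $f\in\mathcal S$ there are $b\in\mathcal S$ and $\mu\in\mathbb R$ with $b-T_+^0b=f+\mu\phi$.*

*Proof.* Let $\mathcal U$ be the renewal measure of the ladder heights of the standard Gaussian walk, including its atom at zero. Splitting a path at its minimum and using duality gives Spitzer's formula for the Green operator (compare Spitzer, 1976, §19):

$$\mathcal Gf(y):=\sum_{i\ge0}(T_+^0)^if(y)=\int_{[0,y]}f_1(y-x)\,\mathcal U(dx),\qquad f_1(y)=\int f(y+x)\,\mathcal U(dx).$$

Since $\mathcal U$ is bounded on unit intervals, $f_1\in\mathcal S$.

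The ladder height has a density and exponential moments. Stone's decomposition (Asmussen, 2003, Chapter VII) therefore writes $\mathcal U$ as the sum of two measures. One is finite with an exponentially decaying tail. The other has a bounded density that converges exponentially fast to a constant $u_\infty>0$.

Hence $\mathcal Gf-c(f)\in\mathcal S$, where $c(f)=u_\infty\int_0^\infty f_1$. Since $c(\phi)>0$, we may take $\mu=-c(f)/c(\phi)$ and $b=\mathcal G(f+\mu\phi)$. ∎

**Lemma C.3.** *For $a\ge0$ and $N\ge1$,*

$$e^{-aN^{3/2}}\le\sqrt{2\pi}\,N^{3/2}E_N\le e^{Na^2/24}.$$

*Proof.* Let $B_0,\dots,B_N$ be the standard Gaussian walk conditioned on $B_0=B_N=0$. Almost surely, exactly one cyclic shift of its increments has all interior partial sums positive. Therefore

$$E_N=\frac{e^{Na^2/24}}{\sqrt{2\pi N}}\cdot\frac1N\;\mathbb E\exp\Big\{-a\sum_{i=0}^{N-1}(B_i-\min B)\Big\}.$$

The upper bound is immediate. The lower bound follows from Jensen's inequality and $\mathbb E(-\min B)\le\sqrt{\pi N/8}$, which is the value for a Brownian bridge of length $N$. ∎

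**Lemma C.4.** *For $m\ge1$ and $0<\eta\le1$,*

$$\mathbb P(S_i+m\eta i\ge-2\ \text{ for all }i\le\eta^{-2})\le Cm\eta .$$

*Proof.* We may assume $k=m\eta\le1$. The event $\{S_i+ki\ge0\ \text{for all }i>\eta^{-2}\}$ has probability at least $\mathbb P\{W(s)+s\ge0\ \text{for all }s\ge1\}>0$. This event and the one in the lemma are both increasing in the increments. By Harris's inequality, the probability in the lemma is at most $C\,\mathbb P(S_i+ki\ge-2\ \text{for all }i)$.

Prefixing a step larger than $2$ shows that the last probability is at most (5) divided by $\mathbb P(Z_0>2)$. It is therefore $O(k)$. ∎
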